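\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{High Noise Does Not Determine the Limiting Information Curve of Balanced Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\parskip 3pt
\maketitle

\begin{abstract}
A uniform $n$-bit string $X$ is sent over a binary symmetric channel with crossover probability $\alpha$, and $Y$ is received. For a fixed Boolean function $f$, the information $I(f(X);Y)$ is analytic in $\rho=1-2\alpha$, so its behavior at high noise determines it everywhere. We show that this property is lost as $n\to\infty$, although every moment of the posterior retains it. Every even function of $\rho$ that vanishes at $0$ and has Gevrey order below $3/2$ is, up to a small constant factor, the difference of two limiting information curves of balanced functions. The threshold $3/2$ is sharp. In particular, two sequences of balanced functions can be asymptotically equally informative for all $\alpha\in[\alpha_0,\frac12]$, while one is strictly better for every $\alpha\in(0,\alpha_0)$. Limiting curves of balanced functions are nevertheless smooth. Their full Taylor series at $\rho=0$ determines them to within $\exp(-\rho^{-2+o(1)})$ as $\rho\downarrow0$, and in general no better.
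\end{abstract}

\section{Introduction}\label{sec:intro}

Draw $X$ uniformly from $\{0,1\}^n$, and obtain $Y$ by flipping each bit of $X$ independently with probability $\alpha$. For a Boolean function $f$, write\footnote{Logarithms are natural unless a base is shown.}
\[
I_f(\rho)\triangleq I(f(X);Y),\qquad \rho=1-2\alpha\in(-1,1).
\]
Courtade and Kumar~\cite{ck14} conjectured that dictatorships maximize $I_f(\rho)$, and several proofs were posted in 2026, among them~\cite{chen,kt,mb}.

Much of the earlier progress came from expanding $I_f$ around the very noisy channel $\rho=0$. Ordentlich, Shayevitz and Weinstein~\cite{osw} wrote $I_f$, for balanced $f$, as a series in the even moments of $\E(f(X)|Y)$, with $f$ taking the values $\pm1$. They bounded the $2t$-th moment by $(2t-1)^t\rho^{2t}$, and observed that the growth of $(2t-1)^t$ kept them from using more than two terms. Samorodnitsky~\cite{sam} proved the conjecture on a dimension-free interval around $\rho=0$. Yang and Wesel~\cite{yw} studied $I_f''(0)$, and Javanmard and Woodruff~\cite{jw} obtained the optimal order of the error in Samorodnitsky's quadratic expansion.

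In this paper we ask how much the very noisy regime can reveal. \emph{If two functions are equally informative at every high noise level, are they equally informative at every noise level?} For two fixed functions the answer is yes, since $I_f$ is real analytic. The question is whether this persists in high dimension. Call $I:(-1,1)\to\RR$ a \emph{limiting curve} if it is the pointwise limit of $I_{f_j}$ for some sequence of balanced Boolean functions $f_j$, on any numbers of bits.

There is good reason to expect a positive answer. The second moment of the posterior is a noise stability, and is holomorphic and bounded by $1$ in the unit disc. Its limits are therefore determined by their values near $0$. The same is true of every other moment, and of every truncation of the series in~\cite{osw} (Remark~\ref{rem:moments}). Yet the answer is negative, and limiting curves can be perturbed almost at will.

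For $\sigma>1$, let $\cG^\sigma$ be the set of even smooth functions $\varphi:\RR\to\RR$ with $\varphi(0)=0$ that have \emph{Gevrey order} $\sigma$, meaning that for some $C$,
\[
\max_{[-2,2]}|\varphi^{(j)}|\le C^{j+1}(j!)^\sigma\qquad\text{for all }j\ge0.
\]
Each of these classes contains bump functions. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $1<\sigma<3/2$. There is a limiting curve $I_0$ such that, for every $\varphi\in\cG^\sigma$, the function $I_0+\varepsilon\varphi$ is a limiting curve whenever $|\varepsilon|$ is sufficiently small, depending on $\sigma$ and $\varphi$.
\end{theorem}

Consequently, continuity is the only restriction on where one sequence of functions can be more informative than another.

\begin{corollary}\label{cor:signs}
Let $U,V$ be disjoint open subsets of $(0,1)$. There are balanced Boolean functions $f_j,g_j$ such that $\lim_j\big(I_{f_j}(\rho)-I_{g_j}(\rho)\big)$ exists, and is positive on $U$, negative on $V$, and zero on the rest of $[0,1)$.
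\end{corollary}

This freedom does not extend to kinks. The information in one bit has no phase transition of any finite order at a positive noise level.

\begin{theorem}\label{thm:der}
For every $n$, every Boolean function $f$ on $n$ bits, every $k\ge1$ and every $0\le\rho<1$,
\begin{align}
|I_f^{(k)}(\rho)|\le 2\,k!\left(\frac{6k}{1-\rho}\right)^k.\label{eq:der}
\end{align}
In particular, limiting curves are infinitely differentiable. Moreover, for fixed $\rho$ and $k\to\infty$, the supremum over balanced functions in all dimensions satisfies
\begin{align}
\sup_f|I_f^{(k)}(\rho)|=
\begin{cases}
k^{3k/2}e^{O(k)} & \text{if $\rho=0$ and $k$ is even},\\
k^{2k}e^{O_\rho(k)} & \text{if $0<\rho<1$}.
\end{cases}\label{eq:sharp}
\end{align}
\end{theorem}

Every limiting curve thus has a high-noise expansion to all orders. Our last theorem says how much this expansion determines, and shows that the range of $\sigma$ in Theorem~\ref{thm:main} cannot be enlarged.

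\begin{theorem}\label{thm:taylor}
\begin{enumerate}[(i)]
\item If two limiting curves $I,\tilde I$ have the same Taylor series at $0$, then for $0<\rho<1$,
\[
|I(\rho)-\tilde I(\rho)|\le 12\exp\left(-\frac{1}{2e\rho^2}\right).
\]
\item For every $s>2$ there are $\varepsilon>0$ and two limiting curves with the same Taylor series at $0$ whose difference on $(0,1)$ is $\varepsilon\exp(-\rho^{-s})$.
\item The conclusion of Theorem~\ref{thm:main} fails for every $\sigma\ge3/2$.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:main} has three ingredients. First, the $k$-th moment of a posterior can oscillate at frequency $k^{3/2}$ with amplitude $e^{-O(k)}$. Second, a small family of rescaled copies of a function isolates one moment from the series for the information. Third, many functions can be packed into a single balanced one so that their contributions add exactly. A fixed point argument removes the remaining errors.

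The obstruction at $\sigma=3/2$ is precisely the factor $(2t-1)^t$ of~\cite{osw}. On the Gevrey scale, their moment bound therefore gives the exact limit on the perturbations that are possible on the whole range of noise. For Theorem~\ref{thm:der} we move their hypercontractive argument from $\rho=0$ to an arbitrary $\rho$, by means of a weighted inequality (Lemma~\ref{lem:weighted}).

The closest work on regularity that we know concerns a fixed scalar input in Gaussian noise. Guo, Wu, Shamai and Verd\'u~\cite{gwsv} gave conditions under which the minimum mean-square error is analytic in the signal-to-noise ratio. Zhang~\cite{zhang} showed that, among sub-Gaussian inputs, analyticity at zero signal-to-noise ratio characterizes the Gaussian. These results do not address bounds that are uniform in the dimension, or the realization of prescribed curves.

\section{Preliminaries}\label{sec:pre}

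From now on bits take values in $\{-1,1\}$, and expectations and $L^q$ norms refer to the uniform measure. For $F:\{-1,1\}^n\to\CC$ and $z\in\CC$, the noise operator is
\[
T_zF(y)\triangleq\sum_{S\subseteq[n]}\hat F(S)z^{|S|}\prod_{i\in S}y_i=\sum_xF(x)\prod_{i=1}^n\frac{1+zx_iy_i}{2}.
\]
The second expression shows that
\begin{align}
\|T_zF\|_\infty\le\left(\frac{|1+z|+|1-z|}{2}\right)^n\|F\|_\infty.\label{eq:sup}
\end{align}
Since $T_{-z}F(y)=T_zF(-y)$, each moment $\E(T_zF)^k$ is an even polynomial in $z$, of degree at most $kn$. Let
\begin{align}
\Phi(u)\triangleq\frac{(1+u)\ln(1+u)+(1-u)\ln(1-u)}{2}=\sum_{l\ge2\text{ even}}\frac{u^l}{l(l-1)}.\label{eq:Phi}
\end{align}
The coefficients sum to $\ln 2$. For $F$ with values in $[-1,1]$, put $I_F(\rho)\triangleq\E\Phi(T_\rho F)-\Phi(\E F)$. For Boolean $F$ this agrees with the earlier definition, because $T_\rho F(Y)=\E(F(X)|Y)$.

\begin{proposition}\label{prop:round}
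If $F:\{-1,1\}^n\to[-1,1]$ has mean zero, then there are balanced Boolean functions $f_j$ with $I_{f_j}\to I_F$ locally uniformly on $(-1,1)$. Hence every uniform limit of such functions $I_F$ is a limiting curve.
\end{proposition}

\begin{proof}
Round each value of $F$ up or down to a multiple of $2^{1-j}$, keeping the mean zero, and call the result $F_j$. Let $\chi_1,\dots,\chi_j$ be the parities of $j$ disjoint blocks of $j$ new bits. Then $W=\sum_{i\le j}2^{-i}\chi_i$ is uniform on the odd multiples of $2^{-j}$ in $(-1,1)$. The average of $f_j=\operatorname{sgn}(F_j-W)$ over the new bits is $F_j$, so $f_j$ is balanced. Given the channel output, the $\chi_i$ are independent of each other and of the original bits, and have means $\pm\rho^j$. Thus $\|T_\rho f_j-T_\rho F\|_\infty\le j|\rho|^j+2^{1-j}$. The first claim follows from the uniform continuity of $\Phi$, and the second by a diagonal choice.
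\end{proof}

\begin{theorem}[Hypercontractivity, see~\cite{od}]\label{thm:hyper}
If $1<p\le q<\infty$ and $0\le\rho\le\sqrt{(p-1)/(q-1)}$, then $\|T_\rho g\|_q\le\|g\|_p$ for all $g:\{-1,1\}^n\to\RR$.
\end{theorem}

The same holds for complex $g$, since $|T_\rho g|\le T_\rho|g|$.

Let $\Ch_j$ be the Chebyshev polynomial, $\Ch_j(\cos\theta)=\cos j\theta$. We use three classical facts~\cite{rivlin}. The absolute values of the coefficients of $\Ch_j$ sum to at most $3^j$. Its coefficient of $x^k$, denoted $[x^k]\Ch_j$, has absolute value at most $j^k/k!$. Finally, a real polynomial of degree $k$ with leading coefficient $A$ reaches absolute value at least $|A|(h/4)^k$ on every closed interval of length $h$.

We also use that the function equal to $\exp(-x^{-s})$ for $x>0$, and to $0$ otherwise, has Gevrey order $1+1/s$ on bounded intervals, and that Gevrey classes are closed under products~\cite{rodino}. In particular, there are cutoff functions of every order $\sigma>1$.

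\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We will realize the Fourier series of $\varphi$ one frequency at a time. The first lemma expresses $\cos\nu\rho$ through moments of order about $\nu^{2/3}$, up to a remainder that is controlled on a large disc.

\begin{lemma}\label{lem:cos}
Let $k\ge402$ and $N\ge2$ be even, let $1\le\nu\le(k-2)^{3/2}$, and put $r=k^4+2$. There are functions $F_1,\dots,F_r:\{-1,1\}^{k^3}\to[-1,1]$ and reals $c_1,\dots,c_r$ with $\sum_i|c_i|\le82^k\nu^N$, such that
\begin{align}
\cos\nu z-1=z^N\sum_{i=1}^rc_i\,\E(T_zF_i)^k+D(z),\label{eq:cos}
\end{align}
where the entire function $D$ satisfies $|D(z)|\le(5\nu)^N$ for $|z|\le5$.
\end{lemma}

It is easier to work with mixed moments of complex functions, because these can be multiplied. With $k$ fixed, let $\cP_n$ be the convex hull of the polynomials
\[
z\mapsto\E\prod_{j=1}^kT_zh_j,\qquad h_j:\{-1,1\}^n\to\CC,\quad|h_j|\le1.
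\]
This set is compact, contains $1$, increases with $n$, and is closed under multiplication by scalars of modulus at most $1$. Multiplying functions of disjoint sets of bits gives
\begin{align}
\cP_n\cdot\cP_{n'}\subseteq\cP_{n+n'}.\label{eq:mult}
\end{align}

\begin{proposition}\label{prop:mixed}
Let $k\ge402$. For $0\le\nu\le(k-2)^{3/2}$ there is a real polynomial $P_\nu\in15^k\cP_{k^3}$, depending continuously on $\nu$, such that $|P_\nu(z)-\cos\nu z|\le1$ for all complex $|z|\le5$.
\end{proposition}

\begin{proof}
Put $\ell=k-2\ge400$ and $\omega=\nu/\ell\le\sqrt\ell$. Define $g_j$ by
\[
\sum_{j\ge0}g_ju^j=e^{\ii\omega u}\left(1+\frac{\ii\omega u}{\ell}\right)^{-\ell}=\exp\Bigg(\ell\sum_{j\ge2}\frac{(-\ii\omega u/\ell)^j}{j}\Bigg).
\]
For $0\le R\le10$ we have $\omega R/\ell\le1/2$, and so $\sum_j|g_j|R^j\le\exp(\omega^2R^2/\ell)\le e^{R^2}$. With $y$ a uniform sign, let
\[
Q(z)=\E_y\Bigg[\left(1+\frac{\ii\omega zy}{\ell}\right)^{\ell}\sum_{j\le\ell^2}g_j(zy)^j\Bigg].
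\]
The bracket is a real polynomial in $\ii zy$, so $Q$ is real. Without the truncation the bracket would be $e^{\ii\omega zy}$. Taking $R=10$ therefore gives
\begin{align}
|Q(z)-\cos\omega z|\le e^{5\omega+100}2^{-\ell^2}\le 1\qquad(|z|\le5).\label{eq:Q}
\end{align}

Each of the $\ell$ factors $1+\ii\omega zy/\ell$ is the image under $T_z$ of the function $1+\ii\omega y/\ell$, whose modulus is at most $e^{1/(2\ell)}$. Also, $(zy)^j=T_z(y^{j\bmod 2}\chi)\cdot T_z\chi$, where $\chi$ is a parity of $\lfloor j/2\rfloor$ other bits. This makes $k$ factors in all. As $\sum_j|g_j|\le e$ and $e^{3/2}<5$, we get $Q\in5\cP_{\ell^2}$.

Now set $P_\nu=\Ch_\ell(Q)$. By~\eqref{eq:mult}, $P_\nu\in3^\ell5^\ell\cP_{\ell^3}\subseteq15^k\cP_{k^3}$. For $|z|\le5$, both $Q(z)$ and $\cos\omega z$ have modulus at most $2e^{5\omega}$. Since $\cos\nu z=\Ch_\ell(\cos\omega z)$, inequality~\eqref{eq:Q} gives
\[
|P_\nu(z)-\cos\nu z|\le3^\ell\ell(2e^{5\omega})^{\ell-1}e^{5\omega+100}2^{-\ell^2}\le12^\ell e^{5\ell^{3/2}+100}2^{-\ell^2},
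\]
which is at most $1$ for $\ell\ge400$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cos}]
By Taylor's formula,
\[
\cos\nu z-1=\sum_{j=1}^{N/2-1}\frac{(-1)^j(\nu z)^{2j}}{(2j)!}+\frac{(-1)^{N/2}(\nu z)^N}{N!}\int_0^1N(1-t)^{N-1}\cos(t\nu z)\,dt.
\]
Replace $\cos(t\nu z)$ by $P_{t\nu}(z)$, and let $D$ be the first sum plus the error of this replacement. Then $|D(z)|\le\sum_{j=1}^{N/2}(5\nu)^{2j}/(2j)!\le(5\nu)^N$ for $|z|\le5$. What remains is $z^NP(z)$, with a real polynomial $P\in15^k\nu^N\cP_{k^3}$.

For real $z$, splitting each $h_j$ into real and imaginary parts writes the real part of $\E\prod_jT_zh_j$ as a signed sum of at most $2^k$ mixed moments of $[-1,1]$-valued functions. To each of these apply the polarization identity
\[
u_1\cdots u_k=\frac{k^k}{k!}\,\E_\xi\left[\xi_1\cdots\xi_k\left(\frac{\xi_1u_1+\dots+\xi_ku_k}{k}\right)^k\right],
\]
where the $\xi_j$ are independent uniform signs. Since $k^k/k!\le e^k$ and $30e<82$, the polynomial $P/(82^k\nu^N)$ lies in the convex hull of the polynomials $\pm\E(T_zF)^k$ with $F:\{-1,1\}^{k^3}\to[-1,1]$. These lie in a real space of dimension $k^4+1$, so $r$ of them suffice by Carath\'eodory's theorem.
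\end{proof}

Next we need to add the contributions of many functions. Choosing among them with ordinary address bits fails, because the noise corrupts the address. We instead use eigenfunctions of $T_\rho$ with disjoint supports. They are built from pairs of bits, a device familiar from constructions of resilient functions~\cite{tar}.

\begin{proposition}\label{prop:add}
Let $m_1,m_2,\dots$ be positive integers with $\sum_j2^{-m_j}\le1$. Let each $F_j$ be a $[-1,1]$-valued function of finitely many bits, or a uniform limit of such functions. Then
\[
\sum_j2^{-m_j}\,\E\Phi\big(\rho^{m_j}T_\rho F_j\big)
\]
is a limiting curve.
\end{proposition}

\begin{proof}
By uniform convergence and Proposition~\ref{prop:round}, it suffices to treat finitely many functions of finitely many bits, and to write the sum as $I_F$ with $\E F=0$. By Kraft's inequality there is a prefix-free family of words $v^j\in\{-1,1\}^{m_j}$. With new bits $a_i,b_i$, let
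\[
S_j=\prod_{i=1}^{m_j}\frac{a_i+v^j_ib_i}{2},\qquad F=\sum_jS_jF_j.
\]
The function $S_j$ equals $\pm1$ if $v^j$ is a prefix of $(a_1b_1,a_2b_2,\dots)$, and vanishes otherwise. These events are disjoint and have probabilities $2^{-m_j}$. Moreover, $S_j$ is homogeneous of degree $m_j$. Hence $|F|\le1$, $\E F=0$, and $T_\rho F=\sum_j\rho^{m_j}S_jT_\rho F_j$. The claim follows since $\Phi$ is even and $\Phi(0)=0$.
\end{proof}

To isolate one term of~\eqref{eq:Phi} we solve a real version of the Prouhet--Tarry--Escott problem. The proof uses the classical method of placing the zeros of a palindromic polynomial on the unit circle.

\begin{proposition}\label{prop:power}
Let $2\le k\le K$ be integers and $M=2K+1$. For real $|\kappa|\le K^{-k}$ there are $t_1(\kappa),\dots,t_M(\kappa)\in[-1,1]$ whose power sums $s_l(\kappa)=\sum_jt_j(\kappa)^l$ are all continuous in $\kappa$, and satisfy
\[
s_l(\kappa)-s_l(0)=\kappa\cdot\mathbf 1_{l=k}\qquad(1\le l\le K).
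\]
\end{proposition}

\begin{proof}
Let $q_l=-\kappa\,[x^k]\Ch_l/l$ for $1\le l\le K$. Then $\sum_l|q_l|\le1/k!\le1/2$. Let $B$ be the Taylor polynomial of order $K$ of $\exp(\sum_lq_lz^l)$, and let $B^*(z)=z^KB(1/z)$. On the closed unit disc $|B-1|\le e^{1/2}-1<1$, and on the unit circle $|B^*|=|B|$. By the maximum principle, $|B^*|\le|B|$ on the disc.

Thus $A=B+z^{K+1}B^*$ has no zero in the open disc. It is palindromic of degree $M$, so $A(z)=\prod_{j=1}^M(1-e^{\ii\theta_j}z)$ with real $\theta_j$. Comparing coefficients in $\ln A=\sum_lq_lz^l+O(z^{K+1})$ gives $\sum_j\cos l\theta_j=\kappa\,[x^k]\Ch_l$ for $1\le l\le K$. With $t_j(\kappa)=\cos\theta_j$, we obtain
\[
\sum_jP(t_j(\kappa))-\sum_jP(t_j(0))=\kappa\,[x^k]P
\]
for $P=\Ch_0,\dots,\Ch_K$, and hence for all $P$ of degree at most $K$. The power sums are continuous because the multiset of zeros of $A$ is continuous in $\kappa$.
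\end{proof}

Now fix $1<\sigma<3/2$, and choose $\gamma$ with $2/3<\gamma<1/\sigma$. For a real sequence $a=(a_\nu)_{\nu\ge1}$ put
\[
\|a\|\triangleq\sup_\nu|a_\nu|e^{\nu^\gamma},\qquad La(\rho)\triangleq\sum_{\nu\ge1}a_\nu(\cos\nu\rho-1).
\]
Let $\Omega_w$ be the set of complex points at distance less than $w$ from $[-1,1]$. Let $\mathcal H_w$ be the space of bounded holomorphic functions on $\Omega_w$ that are even, real on the real axis, and zero at $0$.

\begin{proposition}\label{prop:fourier}
\begin{enumerate}[(i)]
\item Every $\varphi\in\cG^\sigma$ equals $Lb$ on $[-1,1]$, for some $b$ with $\|b\|<\infty$.
\item There is an integer $p=p(\sigma,\gamma)\ge1$ such that, for each $0<w\le1/2$, there is a linear map $\Lambda_w$ from $\mathcal H_w$ to sequences with
\[
L\Lambda_wR=R\ \text{ on }[-1,1],\qquad\|\Lambda_wR\|\le\exp(w^{-p})\sup_{\Omega_w}|R|.
\]
\end{enumerate}
\end{proposition}

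\begin{proof}
Fix a cutoff $\psi$ of Gevrey order $\sigma$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$. For (ii), let $\Lambda_wR=(b_\nu)_{\nu\ge1}$ be the cosine coefficients on $[-\pi,\pi]$ of $\tilde R(x)=R(x)\psi((|x|-1)/w)$, extended by zero. Since $\tilde R(0)=0$, we have $\tilde R=Lb$.

Suppose $|R|\le1$. Cauchy's estimate and the Leibniz rule give $|\tilde R^{(j)}|\le C(C/w)^j(j!)^\sigma$. Integrating by parts $j=\lfloor(w\nu/(eC))^{1/\sigma}\rfloor$ times yields $|b_\nu|\le C'\exp(-c(w\nu)^{1/\sigma})$, with constants depending only on $\psi$. As $\gamma\sigma<1$,
\[
\sup_\nu\big(\nu^\gamma-c(w\nu)^{1/\sigma}\big)=O\big(w^{-\gamma/(1-\gamma\sigma)}\big),
\]
which proves (ii) for $p$ large enough. The same estimate for $\varphi(x)\psi(|x|-1)$, with constants depending on $\varphi$, proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each integer $\nu\ge1$, let $k$ be the least even integer with $k\ge\nu^{2/3}+402$, and put
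\begin{gather*}
K=k^{3p+1},\qquad M=2K+1,\qquad r=k^4+2,\\
m=\lceil\log_2(4\nu^2rM)\rceil,\qquad N=mk,\qquad w=\frac1{k^3+m}.
\end{gather*}
We attach a subscript $\nu$ to these quantities when needed. Constants in this proof depend only on $\sigma$ and $\gamma$. We have $m=O(\ln2\nu)$ and $N=O(\nu^{2/3}\ln2\nu)$. Let $F_i$, $c_i$ and $D_\nu$ be given by Lemma~\ref{lem:cos}.

Let $\delta>0$ be a small constant, and let $\mathcal B=\{a:\|a\|\le\delta\}$. For each $a\in\mathcal B$ we construct a limiting curve $J^a$ such that $J^a-J^0$ is close to $La$.

\emph{The oscillating terms.} Define $\tau=\tau_\nu>0$ by
\[
\tau^k=\delta e^{-\nu^\gamma}\cdot2^mk(k-1)K^k82^k\nu^N.
\]
The product after the dot is $\exp(O(\nu^{2/3}\ln^2 2\nu))$. Since $\gamma>2/3$, we get $(8\tau)^k\le C_1\delta$ for all $\nu$. We require $C_1\delta\le1$, so that $\tau\le1/8$. The numbers $\kappa_i=2^mk(k-1)\tau^{-k}a_\nu c_i$ satisfy $|\kappa_i|\le K^{-k}$, so we may define
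\[
J_\nu^a(\rho)=2^{-m}\sum_{i=1}^r\sum_{j=1}^M\E\Phi\big(\rho^m\,\tau\,t_j(\kappa_i)\,T_\rho F_i\big).
\]
Expand $\Phi$ by~\eqref{eq:Phi}. By Proposition~\ref{prop:power}, the only order $l\le K$ that survives in $J_\nu^a-J_\nu^0$ is $l=k$. It contributes $a_\nu\rho^N\sum_ic_i\E(T_\rho F_i)^k$. By~\eqref{eq:cos},
\begin{align}
J_\nu^a(\rho)-J_\nu^0(\rho)=a_\nu\big(\cos\nu\rho-1-D_\nu(\rho)\big)+R_\nu^a(\rho),\label{eq:Jnu}
\end{align}
where
\[
R_\nu^a(z)=2^{-m}\sum_{i=1}^r\ \sum_{l>K\text{ even}}\frac{s_l(\kappa_i)-s_l(0)}{l(l-1)}\,\E\big(\tau z^mT_zF_i\big)^l.
\]
On $\Omega_w$, inequality~\eqref{eq:sup} gives $|z^mT_zF_i|\le(1+w)^{m+k^3}<4$. Hence $R^a_\nu\in\mathcal H_w$, and since $K\ge2k$,
\begin{align}
\sup_{\Omega_w}|R_\nu^a|\le2rM2^{-m}\sum_{l>K}(4\tau)^l\le(4\tau)^K\le2^{-K}(C_1\delta)^2.\label{eq:Rnu}
\end{align}

\emph{The remainders $D_\nu$.} The sum $C_2=\sum_\nu e^{-\nu^\gamma}(5\nu)^{N_\nu}$ is finite. By~\eqref{eq:cos}, each $D_\nu$ is even, real on the real axis, and zero at $0$. Cauchy's estimate on $|z|=5$ therefore gives
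\[
\sum_{\nu\ge1}a_\nu D_\nu(z)=\sum_{j\ge1}d_j(a)z^{2j},\qquad|d_j(a)|\le C_2\delta\,25^{-j},
\]
with real $d_j(a)$. Define
\[
H^a(x)=\sum_{j\ge1}2\sqrt{C_2\delta\,25^{-j}+d_j(a)}\;x_1\cdots x_{j-1},\qquad J_0^a(\rho)=\tfrac12\E\Phi(\rho T_\rho H^a).
\]
The $j$-th coefficient of $H^a$ is at most $\sqrt{8C_2\delta}\,5^{-j}$. So $|H^a|$ is at most $\sqrt{8C_2\delta}$, and so is $|zT_zH^a|$ for $|z|\le2$, with $T_z$ applied termwise. We require $\sqrt{8C_2\delta}\le1/2$. Parseval's identity evaluates the quadratic term of $\Phi$, and gives
\begin{align}
J_0^a-J_0^0=\sum_{\nu\ge1}a_\nu D_\nu+R_0^a.\label{eq:J0}
\end{align}
Here $R_0^a$ collects the terms of order at least $4$ in~\eqref{eq:Phi}. With $w_0=1/2$, it lies in $\mathcal H_{w_0}$ and is $O(\delta^2)$ on $\Omega_{w_0}$.

\emph{Removing the errors.} Since $\frac12+\sum_{\nu\ge1}r_\nu M_\nu2^{-m_\nu}\le\frac12+\frac{\pi^2}{24}<1$, Proposition~\ref{prop:add} shows that $J^a=\sum_{\nu\ge0}J_\nu^a$ is a limiting curve. Put
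\[
\Theta(a)=\sum_{\nu\ge0}\Lambda_{w_\nu}R_\nu^a.
\]
We have $w^{-p}=O(k^{3p})$ and $K=k^{3p+1}$, so $\sum_{\nu\ge1}\exp(w_\nu^{-p})2^{-K_\nu}<\infty$. By~\eqref{eq:Rnu} and Proposition~\ref{prop:fourier}, the series for $\Theta$ converges in $\|\cdot\|$, uniformly on $\mathcal B$, and $\|\Theta(a)\|\le C_3\delta^2$. Our last requirement on $\delta$ is $C_3\delta\le1/2$. Summing~\eqref{eq:Jnu} and~\eqref{eq:J0} gives
\begin{align}
J^a-J^0=L\big(a+\Theta(a)\big)\qquad\text{on }[-1,1].\label{eq:total}
\end{align}

The set $\mathcal B$ is convex and compact in $\ell^1$. In that topology each $d_j(a)$ and each $s_l(\kappa_i)$ is continuous in $a$. The geometric majorants above then show that each $R^a_\nu$ is continuous in $a$, in the supremum norm on $\Omega_{w_\nu}$. Hence $\Theta$ is continuous.

Set $I_0=J^0$. Given $\varphi\in\cG^\sigma$, write $\varphi=Lb$ on $[-1,1]$, and suppose $|\varepsilon|\,\|b\|\le\delta/2$. The continuous map $a\mapsto\varepsilon b-\Theta(a)$ sends $\mathcal B$ to itself, so it has a fixed point $a$ by Schauder's theorem. For this $a$, identity~\eqref{eq:total} reads $J^a=I_0+\varepsilon\varphi$.
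\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signs}]
Let $\phi(x)=\exp(-x^{-3})$ for $x>0$ and $\phi(x)=0$ otherwise. List the components of $U$ and of $V$ as $(u_j,v_j)$, and put
\[
\varphi_0(x)=\sum_j\pm2^{-j}\phi(x-u_j)\phi(v_j-x),
\]
with the plus sign for components of $U$ and the minus sign for those of $V$. The products obey Gevrey bounds of order $4/3$ uniformly in $j$. Apply Theorem~\ref{thm:main}, with $\varepsilon>0$, to $\varphi_0(x)+\varphi_0(-x)\in\cG^{4/3}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:der} and~\ref{thm:taylor}}\label{sec:der}

Differentiating $I_f$ produces negative powers of the posterior probabilities, which may be exponentially small in $n$. The following inequality controls these powers with no dependence on the dimension.

\begin{lemma}\label{lem:weighted}
Let $g:\{-1,1\}^n\to[0,\infty)$ be nonzero, $q\ge2$ and $0\le\rho<1$. For every complex $z$ with $|z-\rho|\le(1-\rho)/(q-1)$,
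\[
\E\frac{|T_zg|^q}{(T_\rho g)^{q-2}}\le\E g^2.
\]
\end{lemma}

\begin{proof}
By continuity we may assume $g>0$. First let $\rho=0$. Put $\lambda=(q-1)^{-1/2}$ and $q'=q/(q-1)$, and factor $T_z=T_\lambda T_{z/\lambda^2}T_\lambda$. By Theorem~\ref{thm:hyper}, $T_\lambda$ is a contraction from $L^{q'}$ to $L^2$ and from $L^2$ to $L^q$. The middle factor is a contraction of $L^2$. Together with H\"older's inequality, this gives
\[
\|T_zg\|_q^q\le\|g\|_{q'}^q\le\|g\|_1^{q-2}\|g\|_2^2,
\]
which is the claim for $\rho=0$.

In general, write $z=\rho+(1-\rho)\zeta$ with $|\zeta|\le1/(q-1)$. Let $S$ contain each coordinate independently with probability $1-\rho$, and let $T^S_\zeta$ apply $T_\zeta$ only to the coordinates in $S$. Checking on characters, $T_zg=\E_ST^S_\zeta g$ and $T_\rho g=\E_ST_0^Sg$. The function $|v|^q/u^{q-2}$ is convex on $\CC\times(0,\infty)$, being the square of the nonnegative convex function $u|v/u|^{q/2}$. Therefore
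\[
\E\frac{|T_zg|^q}{(T_\rho g)^{q-2}}\le\E_S\,\E\frac{|T^S_\zeta g|^q}{(T^S_0g)^{q-2}}\le\E g^2.
\]
The last step is the case $\rho=0$, applied after fixing the coordinates outside $S$.
\end{proof}

At $\rho=0$, balanced functions obey a stronger estimate. It comes from the moment bound of~\cite[Lemma 1]{osw}, whose proof also works for complex arguments.

\begin{lemma}\label{lem:zero}
Let $f$ be a balanced Boolean function, let $t\ge1$ be an integer, and let $\Pi_t$ be the Taylor polynomial of $I_f$ at $0$ of order $2t-2$. Then $|I_f^{(2t)}(0)|\le(2t)!\,(2t-1)^t$, and whenever $(2t-1)\rho^2\le1/2$,
\begin{align}
|I_f(\rho)-\Pi_t(\rho)|\le3\ln2\cdot\big((2t-1)\rho^2\big)^t.\label{eq:trunc}
\end{align}
\end{lemma}

\begin{proof}
Put $\lambda=(2t-1)^{-1/2}$. For complex $|z|\le\lambda$, Theorem~\ref{thm:hyper} and $\E f=0$ give $\|T_zf\|_{2t}\le\|T_{z/\lambda}f\|_2\le|z|/\lambda$. So the even polynomial
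\[
A(z)=\sum_{l=1}^t\frac{\E(T_zf)^{2l}}{2l(2l-1)}
\]
has modulus at most $\ln2$ on this disc, and its coefficient of $z^{2j}$ has modulus at most $\lambda^{-2j}\ln2$. Since $T_0f=0$, the Taylor coefficients of $A$ and $I_f$ agree through order $2t$. This proves the first claim, and shows that $|A(\rho)-\Pi_t(\rho)|\le2\ln2\cdot(\rho/\lambda)^{2t}$ for $\rho^2\le\lambda^2/2$. Finally, $|T_\rho f|\le1$ implies
\[
0\le I_f(\rho)-A(\rho)\le\ln2\cdot\E(T_\rho f)^{2t}\le\ln2\cdot(\rho/\lambda)^{2t},
\]
and~\eqref{eq:trunc} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:der}]
\emph{Upper bounds.} We may assume that $f$ is not constant. Up to an additive constant, $I_f(\rho)$ is the sum of $\E(T_\rho g\ln T_\rho g)$ over $g=(1\pm f)/2$. Fix one such $g$, and put $u=T_\rho g\in(0,1]$ and $v(z)=T_zg/u-1$. For $z$ near $\rho$,
\[
T_zg\ln T_zg=(1+v)u\ln u+uv+u\sum_{j\ge2}\frac{(-v)^j}{j(j-1)}.
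\]
We have $\E(uv)=0$ and $v(\rho)=0$. So $\E(T_zg\ln T_zg)$ has the same $k$-th derivative at $\rho$ as the polynomial
\[
A(z)=\E\big((1+v)u\ln u\big)+\sum_{j=2}^k\frac{\E\big(u(-v)^j\big)}{j(j-1)}.
\]
Let $|z-\rho|=(1-\rho)/(3k)$. Lemma~\ref{lem:weighted} gives $\E(u^2|1+v|^q)\le1$ for $2\le q\le3k+1$. Since $u|\ln u|\le\sqrt u$, the case $q=4$ bounds the first term of $A$ by $1$. The case $q=2j$ gives $\E(u|1+v|^j)\le1$, and hence $\E(u|v|^j)\le2^j$. Thus
\[
|A(z)|\le1+\sum_{j=2}^k\frac{2^j}{j(j-1)}\le2^k,
\]
and Cauchy's estimate proves~\eqref{eq:der}. With Lemma~\ref{lem:zero}, this gives both upper bounds in~\eqref{eq:sharp}.

By~\eqref{eq:der}, evenness and the Arzel\`a--Ascoli theorem, a pointwise limit of functions $I_{f_j}$ is smooth, and all derivatives converge. By Proposition~\ref{prop:round}, it therefore suffices to prove the lower bounds for $[-1,1]$-valued functions of mean zero.

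\emph{Lower bound at $\rho=0$.} Let $k$ be even, let $\mathrm{Maj}$ be majority on an odd number $n$ of bits, and let $G$ be its degree-one part. The coefficient of $\rho^k$ in $I_{\beta\mathrm{Maj}}$ is a polynomial of degree $k$ in $\beta$, with leading coefficient $\E G^k/(k(k-1))$. For some $\beta\in[-1,1]$ its absolute value is at least $2^{-k}$ times this number. As $n\to\infty$, we have $\E G^2\to2/\pi$ (see~\cite{od}), and so $\E G^k\to(2/\pi)^{k/2}(k-1)!!=k^{k/2}e^{O(k)}$. Multiplying by $k!$ gives the bound.

\emph{Lower bound at $0<\rho<1$.} Constants may now depend on $\rho$, and $n$ is large and odd. Let
\[
B(z)=\sum_{j>n/2}\binom nj\left(\frac{1-z^2}2\right)^j\left(\frac{1+z^2}2\right)^{n-j},\qquad\mu=B(\rho),\qquad v(z)=\frac{B(z)}{\mu}-1.
\]
The logarithmic derivative of each summand is at most $-2nz^3$ for $z\in[0,\rho]$, and is $O(n)$ on a fixed complex neighborhood of that interval. Since $B(0)=1/2$, it follows that
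\[
e^{-Cn}\le\mu\le e^{-\rho^4n/2},\qquad|v'(\rho)|\ge2\rho^3n,
\]
and that $|v|\le1/2$ on a disc $\Delta=\{|z-\rho|\le c/n\}$.

The $k$-th Taylor coefficient at $\rho$ of $\Gamma(z)=(z/\rho)^{2n}/(1+\theta v(z))$ is a polynomial of degree $k$ in $\theta$, with leading coefficient $(-v'(\rho))^k$. Choose $\theta\in[\frac14,\frac34]$ at which its absolute value is at least $(\rho^3n/4)^k$. Next choose $\lambda\in(0,\frac12)$ so that $W=\lambda+(1-2\lambda)B$ satisfies $(1-2\lambda)\mu=\theta W(\rho)$. Then $W(z)=W(\rho)(1+\theta v(z))$, and both $\lambda$ and $W(\rho)$ are within constant factors of $\mu$.

On $2n$ bits $a,b$, consider
\[
F=(1-2\lambda)\,\mathrm{Maj}(a_1b_1,\dots,a_nb_n),\qquad\tilde F=F+\mu^2\prod_{i=1}^n\frac{a_i+b_i}{2}.
\]
Both have mean zero and take values in $[-1,1]$. The functions $T_zF$ and $T_z\tilde F$ differ only where $a=b$. There they equal $1-2W(z)$ and $1-2W(z)\pm\mu^2z^n$, with the two signs equally likely. The function $\Phi$ is holomorphic in the strip $|\mathrm{Re}\,u|<1$, with $\Phi''(1-2W)=1/(4W(1-W))$. Also $\mathrm{Re}\,W\ge\frac58W(\rho)$ and $W=O(\mu)$ on $\Delta$. So $I_{\tilde F}-I_F$ extends holomorphically to $\Delta$, where Taylor's formula gives
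\[
I_{\tilde F}(z)-I_F(z)=\frac{2^{-n}\mu^4\rho^{2n}}{8W(\rho)}\big(\Gamma(z)+O(\mu)\big).
\]
By Cauchy's estimate, the $k$-th Taylor coefficient of the term $O(\mu)$ is $O(e^{-\rho^4n/2}(n/c)^k)$. This is less than $\frac12(\rho^3n/4)^k$ if $n\in[C'k,C'k+2]$ with $C'$ large. The prefactor is then at least $e^{-O(k)}$. Hence one of $I_F,I_{\tilde F}$ has $k$-th derivative at $\rho$ of absolute value at least $k!\,k^ke^{-O(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:taylor}]
Since derivatives converge, \eqref{eq:trunc} also holds for limiting curves. For (i), take $t=\lfloor1/(2e\rho^2)\rfloor$. If $t\ge1$, then $(2t-1)\rho^2\le1/e$, so
\[
|I(\rho)-\tilde I(\rho)|\le6\ln2\cdot e^{-t}\le12e^{-1/(2e\rho^2)}.
\]
If $t=0$, the claimed bound exceeds $\ln2$ and is trivial.

For (ii), apply Theorem~\ref{thm:main} to $\exp(-|\rho|^{-s})\in\cG^{1+1/s}$, whose Taylor series at $0$ vanishes. For (iii), the function $\exp(-1/(6\rho^2))$ lies in $\cG^{3/2}$ and also has vanishing Taylor series. Since $6>2e$, part (i) shows that no nonzero multiple of it is a difference of two limiting curves.
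\end{proof}

\begin{remark}\label{rem:moments}
Individual moments behave differently from their sum. Let $f$ be Boolean and $q\ge2$ an integer. Lemma~\ref{lem:weighted}, applied to $g=(1\pm f)/2$, gives $|\E(T_zf)^q|\le2^q$ on a connected complex neighborhood of $[0,1)$ that depends only on $q$. This is an instance of the analyticity of symmetric Markov semigroups on $L^q$~\cite{stein}. By Vitali's theorem, if $\E(T_\rho f_j)^q-\E(T_\rho g_j)^q\to0$ on some open subinterval of $(0,1)$, then it tends to $0$ on all of $[0,1)$. The same holds for any fixed finite linear combination of moments. In particular, if two balanced sequences agree asymptotically in every even moment at high noise, then by~\eqref{eq:Phi} they are asymptotically equally informative at every positive noise level.
\end{remark}

\section{Discussion}

The discussion in~\cite{osw} points to two obstacles for the moment method: the rapid growth of the moment bounds, and the tradeoff between different moments. Both have precise counterparts here. The growth is present in the Taylor coefficients of $I_f$ themselves, so the high-noise expansion has no dimension-free radius of convergence. Stopping it after about $1/(2e\rho^2)$ terms gives error $\exp(-\Omega(\rho^{-2}))$, and by Theorem~\ref{thm:taylor} no method of resumming the series can improve the power of $\rho$ in this exponent for all limiting curves. As for the tradeoff, the moment differences of two sequences are each analytic in the limit, yet their weighted sum can vanish on one interval and be positive on the next.

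Our construction has two limitations. First, it is perturbative: $\varepsilon$ is very small, and the functions are far from dictatorships. We do not know whether the conclusion of Corollary~\ref{cor:signs} can hold for functions arbitrarily close to a dictatorship. Second, it relies on parities and on the eigenfunctions of Proposition~\ref{prop:add}, which are not monotone. It remains open whether high noise determines the limiting curve within the class of monotone functions, or of threshold functions.

\end{document}
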